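# Composite memories in rate-based autoassociative networks on a ring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an autoassociative network with short-range connections and purely global inhibition can hold different memories in different places at the same time, as proposed by Roudi and Treves. For threshold-linear units with symmetric weights, every stable state with positive threshold has a connected set of active units, so separate bumps cannot coexist. For smoothly saturating units on a ring we prove the proposal. We assume symmetric, undiluted Hebbian weights with a finite-range kernel of autocorrelation form, sparsity below $1/2$, and explicit conditions on the gain and the mean activity. Each of the $N$ units has $C=2n$ inputs, with $n^{8/5}\le N\le e^{\sqrt n}$, and the number $p$ of patterns is at most a small multiple of $C$. With probability tending to one as $C\to\infty$, the ring then splits into $M\asymp N/(C\log C\log N)$ arcs such that each of the $p^M$ assignments of patterns to arcs is held by a stable state. When $p$ is proportional to $C$, shorter arcs give at least $e^{cN/C}$ such composite memories. The states are stabilized by the quenched fluctuations of the patterns, which pin the edges of the bumps.

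---

A recurrent network with Hebbian synapses can retrieve a number of patterns proportional to the number $C$ of inputs per neuron. On this count, a large expanse of cortex would hold no more memories than a small patch. Roudi and Treves [1,2] found that with short-range connections a pattern can be retrieved in a localized bump of activity. At the end of [1] they proposed that a large network could sustain many bumps, each expressing its own pattern. The number of these *composite memories* would grow combinatorially with the size of the network. The difficulty is that all the bumps share one inhibitory signal, so that one of them may grow at the expense of the others.

Several lines of work bear on this question. Domain states and independent local retrieval have been studied by mean-field methods and simulations [3,4,5]. Multiple bumps in neural fields are usually obtained from spatially structured inhibition [6]. The pinning of a single bump by quenched disorder has been simulated [7] and analyzed with replicas [8]. Among rigorous results, Newman [9] proved linear capacity for the fully connected binary network. The closest works concern equilibrium states of one-dimensional Kac models. Bovier, Gayrard and Picco [10] treated binary units with $p=o(C)$. They showed that typical overlap profiles are constant over distances $o(C^2)$, and they described the jumps between patterns without proving that jumps occur. For the random-field Kac ferromagnet, Cassandro, Orlandi, Picco and Vares [11] showed that a random walk locates the equilibrium domains, as the argument of Imry and Ma [12] suggests. Composite memories require metastable domains, far shorter than equilibrium ones, whose contents can be prescribed independently.

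In this paper we show that the answer depends on the single-unit transfer function. Threshold-linear (*TL*) units do not allow separate bumps. Saturating units on a ring allow exponentially many combinations of them, at a load proportional to $C$. We borrow the random-walk picture from [10–12], and block surgery from the theory of Kac models [13]. The cross-talk between patterns is much stronger than the pinning force, and we never compute its mean effect. We remove that effect by using the invariance of the disorder under translations and under permutations of the patterns.

Take $N=Ln$ units on a ring, grouped into $L$ *blocks* $B_s=\{sn,\dots,sn+n-1\}$. The pattern components $\eta_i^\mu$, $\mu=1,\dots,p$, are independent, equal to $1$ with probability $a$ and to $0$ otherwise. Put $\xi_i^\mu=(\eta_i^\mu-a)/\sqrt{a(1-a)}$ and $\lambda=(1-a)/a$. We use the learning rule of Eq. (1) of [1], with the connectivity profile as a deterministic factor and no self-coupling:

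$$J_{ij}=\frac{w(i-j)}{a^2}\sum_\mu(\eta_i^\mu-a)(\eta_j^\mu-a)=\lambda\,w(i-j)\,\xi_i\cdot\xi_j\quad(i\ne j),\qquad J_{ii}=0.\tag{1}$$

Here $w(k)=\sum_x u(x)u(x+k)$, where $u$ is a probability vector on $\{0,\dots,n\}$ with $u(k)=u(n-k)$ and $c_0\le nu(k)\le1/c_0$ for a fixed $c_0>0$. A flat $u$ gives a triangular kernel, and a truncated Gaussian gives a bell-shaped one. Each unit has $C=2n$ inputs.

The local field is $h=Jv$, and the rates obey $\dot v_i=-v_i+F(h_i-\theta)$. Global inhibition adjusts the threshold $\theta$ so as to keep the mean rate at a value $\bar v$. At this mean rate, and for any fixed value of $\theta$ in it, the energy [14]

$$E(v)=-\tfrac12\,v\cdot Jv+\sum_i\big[\Phi(v_i)+\theta v_i\big],\qquad\Phi(v)=\int_0^vF^{-1},\tag{2}$$

does not increase in time. A *stable state* is a local minimum of $E$ among the configurations of mean rate $\bar v$. It satisfies the fixed-point equations $v_i=F(h_i-\theta)$, with the Lagrange multiplier as its threshold.

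We call $\{x,\dots,x+n\}$ the *window* at $x$, and write $\langle z\rangle_x=\sum_iu(i-x)z_i$. Our order parameter is the vector of *local overlaps* $m_x=\langle\xi v\rangle_x\in\mathbb R^p$. For every vector $z$,

$$z\cdot Jz=\lambda\sum_x|\langle\xi z\rangle_x|^2-\lambda w(0)\sum_i|\xi_i|^2z_i^2.\tag{3}$$

We begin with *TL* units, $F(h)=gh_+$. If some unit is silent together with all its inputs, then $\theta\ge0$. Moreover $\theta=0$ makes $1/g$ an eigenvalue of a principal submatrix of $J$. Thus, for all but finitely many gains, localized states have $\theta>0$.

**Theorem 1.** *Let $J$ be any symmetric matrix, and let $v$ be a stable state of TL units with $\theta>0$. Split the units into two sets $A,A'$, with total activities $V_A,V_{A'}$. Then*

$$\sum_{i\in A,\ j\in A'}J_{ij}v_iv_j\ \ge\ \theta\,\frac{V_AV_{A'}}{V_A+V_{A'}}.\tag{4}$$

*In particular, the active units are connected through nonzero weights. For the weights (1), place the units at equally spaced points $\chi_i$ of a circle of circumference $N$. Let $\bar\chi$ be the centre of mass of the activity, and let $\Lambda=\max_x\|\langle\xi\xi^T\rangle_x\|$. Then*

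$$\frac{\sum_iv_i|\chi_i-\bar\chi|^2}{\sum_iv_i}\ \le\ \frac{\lambda\Lambda}{4\theta}\,\frac{\sum_iv_i^2}{\sum_iv_i}\;n^2.\tag{5}$$

*Proof.* We use a second-variation argument in the spirit of [15,16]. Let $\chi$ be a real function with $\sum\chi_iv_i=0$. The perturbation $z_i=\chi_iv_i$ is allowed with either sign, so $|z|^2/g-z\cdot Jz\ge0$. Substituting $v_i/g=h_i-\theta$ on the active units gives

$$\theta\sum_iv_i\chi_i^2\le\tfrac12\sum_{i,j}J_{ij}v_iv_j(\chi_i-\chi_j)^2.\tag{6}$$

The centred indicator of $A$ yields (4). For the weights (1) and any constants $c_x$, the right side of (6) equals

$$\lambda\sum_x\Big[m_x\cdot\langle\xi v(\chi-c_x)^2\rangle_x-|\langle\xi v(\chi-c_x)\rangle_x|^2\Big].$$

Add this over the two coordinates of $\chi_i-\bar\chi$, taking $c_x$ at the midpoint of the window, so that $|\chi-c_x|\le n/2$ there. Since $|\langle\xi z\rangle_x|^2\le\Lambda\langle z^2\rangle_x$, the total is at most $\lambda\Lambda n^2\sum v_i^2/4$. ∎

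We turn to the saturating units of [1], $F(h)=\varepsilon\tanh(gh_+/\varepsilon)$, with rates in $[0,\varepsilon]$. Put $\kappa=(1-a)^2/a$ and suppose $g\kappa>1$. The function

$$r(v)=\Phi(v)/v-\kappa v/2=\int_0^1F^{-1}(tv)\,dt-\kappa v/2$$

has $r''>0$ on $(0,\varepsilon)$, $r(0)=0$, $r'(0)<0$ and $r'(\varepsilon^-)=\infty$. It therefore has a unique minimizer $v_*\in(0,\varepsilon)$, and $\theta_*=-r(v_*)$ is positive. It follows that

$$\Phi(v)+\theta_*v\ge\tfrac12\kappa v^2,\quad\text{with equality only at }0\text{ and }v_*.\tag{7}$$

Differentiating at $v_*$ gives $F(\kappa v_*-\theta_*)=v_*$ and $\kappa F_*'<1$, where $F_*'=F'(\kappa v_*-\theta_*)$. Explicitly, $v_*=\varepsilon\sqrt\zeta$, where $\zeta$ is the positive root of $\zeta=1-e^{-g\kappa\zeta}$. A region that retrieves a pattern at rate $v_*$ has mean activity $av_*$, so such regions should fill a fraction $f=\bar v/(av_*)$ of the ring.

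Write $\|z\|_s^2=n^{-1}\sum_{i\in B_s}z_i^2$. Cut the ring into $M=\lfloor L/S\rfloor$ arcs of $S$ or $S+1$ blocks. We say that $v$ *retrieves pattern $\mu$ in an arc*, with accuracy $\rho$, if it vanishes on the arc outside the central fraction $f+\rho$, and

$$\|v-v_*\eta^\mu\|_s\le\rho\quad\text{for every block in the central fraction }f-\rho.\tag{8}$$

**Theorem 2.** *Let $a<1/2$, $g\kappa>1$ and $0<\bar v<av_*$. For each sufficiently small $\rho>0$ there are $\alpha_0,K_1>0$ with the following property. Let $n\to\infty$ with $1\le p\le\alpha_0n$ and $n^{8/5}\le N\le e^{\sqrt n}$. Then, with probability tending to one:*

*(a) For $S=\lceil K_1\log n\log N\rceil$ and every one of the $p^M$ sequences $(\mu_1,\dots,\mu_M)$, some stable state retrieves $\mu_k$ in arc $k$ for all $k$.*

*(b) For $S=\lceil K_1\log n\rceil$, at least $(1-\rho)M$ arcs each have a repertoire of at least $(1-\rho)p$ patterns, such that every choice of one pattern from each repertoire is retrieved by a stable state. The remaining arcs are silent. If $p\ge\sqrt n$, this gives at least $e^{cN/C}$ distinct composite memories, for a constant $c>0$.*

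*Along any continuous path of mean rate $\bar v$ that starts at one of these states, the energy must rise by $\sqrt n/2$ before (8) can fail in any arc.*

For the values $a=\bar v=0.2$ and $g=0.5$ used in [1], one finds $v_*\approx0.80\,\varepsilon$. The three parameter conditions thus hold for the saturation levels $\varepsilon=2,3,4$ considered there.

The proof has three stages. We first show that a low-energy configuration is locally either silent or close to one pattern. We then show that the energy of a bump, as a function of the position of an edge, is a random walk whose valleys can trap the edge. Finally we put every edge in a valley and adjust the mean rate.

Below, $K$ and $c$ are positive constants that depend only on $a,g,\varepsilon,c_0,\bar v$, unless we indicate otherwise. After $\rho$ we fix, in this order, constants $\delta,\gamma,\delta_1,T_1,\beta,\alpha_0$, with $\delta\ll\rho$, $\beta\le\delta$ and $\alpha_0\le\beta^2$. Then we take $n$ large. The sign $\ll$ means smaller by a factor that absorbs the finitely many constants $K$.

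The first task is to exclude mixtures of patterns, uniformly in $p$. Define

$$\Psi(h)=\max_{0\le v\le\varepsilon}[hv-\Phi(v)],\qquad V(m)=\tfrac\lambda2|m|^2-\mathbb E\,\Psi(\lambda\,\xi\cdot m-\theta_*).$$

Let $m_*=a\sqrt\lambda\,v_*$ and $K_0=\max(1,2\varepsilon)$, and let $e_\mu$ be the unit vectors of $\mathbb R^p$.

**Lemma 1.** *We have $V\ge0$. For each $d>0$, $V$ is bounded below by a positive constant, independent of $p$, on the vectors with $|m|\le K_0$ whose distance from $\{0,m_*e_1,\dots,m_*e_p\}$ is at least $d$.*

*Proof.* By (7), $\Psi(h-\theta_*)\le h_+^2/2\kappa$, with equality only if $h\le0$ or $h=\kappa v_*$. With $X=\xi\cdot m$, this gives

$$V(m)\ge\frac\lambda2\Big[|m|^2-\frac{\mathbb EX_+^2}{1-a}\Big].$$

We bound the bracket by Friedgut's version of Hoffman's eigenvalue argument [17]. Expand $X_+$ in the orthonormal products of the $\xi^\mu$. Let $X_1$ be its part of degree one, and let $W_0,W_1,W_2$ be the squared norms of its parts of degree $0$, $1$ and at least $2$. Couple two copies of the patterns so that, independently for each $\mu$, the pair $(\eta^\mu,\eta'^\mu)$ is $(1,0)$, $(0,1)$ or $(0,0)$ with probabilities $a,a,1-2a$. Then $\mathbb E\xi^\mu\xi'^\mu=-1/\lambda$ with $\lambda>1$, so

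$$0\le\mathbb E\,X_+X'_+\le W_0-W_1/\lambda+W_2/\lambda^2.$$

Equivalently, $W_1/(1-a)+(1-\lambda^{-2})W_2\le\mathbb EX_+^2$. Since $\mathbb EX_+^2=\mathbb E\,XX_1$, the bracket equals

$$\mathbb E\Big(X-\frac{X_1}{1-a}\Big)^2+\frac1{1-a}\Big[\mathbb EX_+^2-\frac{W_1}{1-a}\Big].$$

This is at least $(1-\lambda^{-2})\operatorname{Var}(X_+-(1-a)X)$. Hence

$$V(m)\ge c\operatorname{Var}\big(aX_++(1-a)X_-\big).\tag{9}$$

Now take a bounded sequence of vectors with $V\to0$, with $p$ allowed to vary and with the coordinate of largest modulus placed first. Along a subsequence, $m_1\to m_\infty$ and $X-m_1\xi^1$ converges in law to a centred variable $Y$ independent of $\xi^1$. Moments converge too, because these sums are uniformly sub-Gaussian. By (9), $m_\infty\xi^1+Y$ takes at most two values.

If $m_\infty=0$, then $Y$ is Gaussian by Lindeberg's theorem, so $Y=0$. If $m_\infty\ne0$, then again $Y=0$, since a sum of two independent nonconstant variables takes at least three values. Thus $|m-m_\infty e_1|\to0$ and $V(m_\infty e_1)=0$. A negative $m_\infty$ contradicts (9), because $a\ne1/2$. For positive $m_\infty$, equality in the bound on $\Psi$ requires $\lambda^{3/2}m_\infty=\kappa v_*$, that is, $m_\infty=m_*$. ∎

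To transfer this to the actual patterns, let $I$ be an interval of blocks or the whole ring. We call the patterns *regular on $I$* if two conditions hold.

- For every window in $I$, every $\mu$ and every $|m|\le K_0$, the average $\langle\varphi(\eta^\mu,\xi\cdot m)\rangle_x$ is within $\beta^2$ of its expectation. Here $\varphi(\eta,z)$ is any of $\eta$, $z$, $z^2$, $\eta z^2$, $(z^2-\delta^{-1/2})_+$ and $\Psi(\lambda z-\theta_*)$.
- On every stretch of between $n/4$ and $n$ consecutive units in $I$, the frequencies of $\eta^\mu=1$ and of $\eta^\mu\ne\eta^\nu$ are within $\beta^2$ of their expectations, for all $\mu,\nu$.

For small $\alpha_0$, regularity fails with probability at most $|I|e^{-c(\beta)n}$. Indeed, for fixed $m$, Bernstein's inequality bounds each failure probability by $2e^{-c\beta^4n}$. Applied to $z^2$ on a $1/4$-net of the unit sphere, it gives $\|\langle\xi\xi^T\rangle_x\|\le2$. All the averages are then $K$-Lipschitz in $m$. A union bound over a net of $(K/\beta^2)^p$ points, and over patterns and positions, completes the estimate.

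For regular patterns we have

$$|\langle\xi z\rangle_x|^2\le2\langle z^2\rangle_x,\qquad|m_x|\le K_0,\qquad\|J\|\le K,\qquad w(0)|\xi_i|^2\le K\beta^2.\tag{10}$$

The *phases* are the configurations $P=0$ and $P=P^\mu=v_*\eta^\mu$. Distinct phases are at distance at least $c$ in each block. Up to $O(\beta^2)$, their overlaps are $m^P=0$ and $m^P=m_*e_\mu$ respectively. We say that $v$ is *$d$-close* to $P$ on block $s$ if $\|v-P\|_s\le d$.

The field can be written as $h_i=\lambda\xi_i\cdot\bar m_i$, where

$$\bar m_i=\sum_xu(i-x)\big[m_x-u(i-x)\xi_iv_i\big]$$

involves neither $\xi_i$ nor $v_i$. If $v$ is $\delta$-close to $P$ on blocks $s-1,s,s+1$, then

$$|\bar m_i-m^P|\le K\delta\quad(i\in B_s),\qquad\|h-\lambda\xi\cdot m^P\|_s\le K\delta.\tag{11}$$

The first bound follows from (10). The second follows from (10) and Jensen's inequality, in the form $\sum_i\big(\sum_xu(i-x)\,\xi_i\cdot z_x\big)^2\le2\sum_x|z_x|^2$, applied to $z_x=m_x-m^P$ on the windows that meet $B_s$.

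We next write the energy as that of a chain of blocks, $E=n\sum_sH_s$, where

$$H_s=\frac1n\sum_{x\in B_s}e_x,\qquad e_x=\langle\Phi(v)+\theta v\rangle_x-\frac\lambda2|m_x|^2+\frac\lambda2\sum_iu(i-x)^2|\xi_i|^2v_i^2.$$

The term $H_s$ involves only blocks $s$ and $s+1$, which we call *bond $s$*. A bond is *$d$-good* if both of its blocks are $d$-close to the same phase.

**Lemma 2.** *Let the patterns be regular and $|\theta-\theta_*|\le\beta$. Put $\beta'=\beta^2+|\theta-\theta_*|$.*

*(i) $-K\beta'\le H_s(v)\le K$ for all $v$. Also $|H_s(P)|\le K\beta'$ for each phase, and $H_s(0)=0$.*

*(ii) If $v,v'$ are within distance $d$ on both blocks, then $|H_s(v)-H_s(v')|\le K\sqrt d$.*

*(iii) For each $d>0$ there is $\gamma(d)\in(0,1)$ such that, for all small enough $\beta$, a bond that is not $d$-good has $H_s\ge\gamma(d)$.*

*Proof.* Since $\Phi''\ge1/g$, we have $\Phi(v)-hv+\Psi(h)\ge(v-F(h))^2/2g$. Write $-|m_x|^2/2=|m_x|^2/2-\langle v\,\xi\cdot m_x\rangle_x$ and use regularity. This gives

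$$e_x\ge V(m_x)+\frac1{2g}\Big\langle\big(v-F(\lambda\xi\cdot m_x-\theta_*)\big)^2\Big\rangle_x-K\beta'.\tag{12}$$

The lower bound in (i) follows. The rest of (i) follows from (10) and the equality cases of (7). Part (ii) follows from (10) and from $|\Phi(v)-\Phi(v')|\le K|v-v'|^{1/2}$, which holds because $\Phi'$ is square integrable.

For (iii), take a small $d'$, and call a window good if $\langle(v-P)^2\rangle_x\le d'^2$ for some phase $P$. We have $F(\lambda\xi\cdot m^P-\theta_*)=P$, and $F$ is Lipschitz. So (12) and Lemma 1 show that every other window has $e_x\ge\gamma'-K\beta$, with $\gamma'=\gamma'(d')>0$. If more than a fraction $d'$ of the windows $x\in B_s$ are not good, then $H_s\ge d'\gamma'-K\beta$.

Otherwise there are good windows within $d'n+1$ of the beginning, the middle and the end of $B_s$. Consecutive ones share at least $n/4$ units, so by regularity they have the same phase. Together they cover all but $2d'n+2$ units of the bond. The bond is then $K\sqrt{d'}$-good, and we choose $d'$ with $K\sqrt{d'}\le d$. ∎

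We can now fix the remaining constants:

$$\gamma=\gamma(\delta/2),\qquad\delta_1\le\delta/2\ \text{ with }\sqrt{\delta_1}\ll\gamma,\qquad T_1\gg1/\gamma(\delta_1),\qquad T=10T_1,\qquad\beta T\ll\gamma.$$

Stable states will be found by minimizing $E$ under constraints that turn out to be inactive. A *template* on $I$ declares each block to be *tied* to a phase ($\delta$-close to it), *clamped* to a phase (equal to it), or *free*. Its *ground energy* $G$ is the minimum of $n\sum H_s$, summed over the bonds in $I$, among the configurations that obey it. Its *reference configuration* equals the prescribed phase on tied and clamped blocks, and $0$ on free blocks. In Lemmas 3–5 the patterns are regular on the blocks concerned, and in Lemmas 3 and 5 we have $|\theta-\theta_*|\le\beta$.

**Lemma 3.** *Let $v$ obey a template and have energy at most $G+\sqrt n$.*

*(i) Among any $T_1$ consecutive bonds along which the reference configuration changes phase at most once, some bond is $\delta_1$-good.*

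*(ii) Let bonds $t<t'\le t+2T$ be $\delta_1$-good for the same phase $P$. If none of the blocks $t+1,\dots,t'$ is tied or clamped to another phase, then $v$ is $\delta/2$-close to $P$ on all of them.*

*(iii) If all blocks within distance $T_1$ of $s$ are tied to $P$, then $v$ is $\delta/2$-close to $P$ on block $s$.*

*Proof.* (i) Otherwise these bonds contribute at least $nT_1\gamma(\delta_1)$. Replacing the inner blocks by the reference configuration reduces their contribution to at most $Kn(1+\beta T_1)$. This contradicts the assumption on the energy.

(ii) Adjacent $\delta/2$-good bonds share a block, and hence a phase. So if the claim fails, some bond between $t$ and $t'$ is not $\delta/2$-good. The bonds $t,\dots,t'$ then contribute at least $n(\gamma-K\beta T)$. Resetting blocks $t+1,\dots,t'$ to $P$ is allowed, and reduces this to at most $Kn(\sqrt{\delta_1}+\beta T)$. The gain is at least $\gamma n/2$, which is impossible.

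(iii) Apply (i) on each side of $s$, and then (ii). ∎

Lemma 3 is accurate to a small multiple of $n$. Pinning energies are of order $\sqrt n$, so we also need to know that the influence of a boundary decays exponentially. Let $\ell=\lceil K_2\log n\rceil$, where $K_2$ is a large constant.

**Lemma 4.** *Let $|\theta-\theta_*|\le\sqrt\delta$. Suppose that $v$ and $v'$ are $\delta$-close to the same phase $P$ on the blocks within distance $\ell$ of $s$. Suppose that both satisfy the fixed-point equations with threshold $\theta$ on the blocks within distance $\ell/2$. Then $v-v'$ has Euclidean norm at most $1/n$ on $B_{s-1}\cup B_s\cup B_{s+1}$. If $P=0$, then $v$ vanishes on $B_s$.*

*Proof.* Let $R$ be the union of the blocks within distance $\ell/2$ of $s$. On $R$ we have $v_i-v_i'=D_i(h_i-h_i')$, where $D_i\in[0,g]$ is a secant slope of $F$, taken to be $0$ if $h_i=h_i'$. Put $D_i=0$ outside $R$.

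Let $B\subset R$ be the set where $h_i$ or $h_i'$ differs from $\lambda\xi_i\cdot m^P$ by more than $\sqrt\delta$. By (11), $B$ has at most $K\delta n$ units in each block. For $P=P^\mu$, the field $\lambda\xi_i\cdot m^P$ equals $\kappa v_*$ if $\eta_i^\mu=1$ and is negative otherwise. Hence

$$D_i\le F_*'\eta_i^\mu+K\sqrt\delta+g\mathbf 1_B(i).$$

For $P=0$ the last term alone suffices. For a unit vector $e$ we have $\mathbb E\,\eta^\mu(\xi\cdot e)^2\le1-a$. By regularity and the bounded fourth moment of $\xi\cdot e$, we also have

$$\langle\mathbf 1_B(\xi\cdot e)^2\rangle_x\le\delta^{-1/2}\langle\mathbf 1_B\rangle_x+\big\langle((\xi\cdot e)^2-\delta^{-1/2})_+\big\rangle_x\le K\sqrt\delta.$$

Therefore $\lambda\langle D(\xi\cdot e)^2\rangle_x\le\kappa F_*'+K\sqrt\delta\le q$, where $q=(1+\kappa F'_*)/2<1$. By (3) and the Cauchy–Schwarz inequality, the spectrum of $A=D^{1/2}JD^{1/2}$ lies in $[-K\beta^2,q]$. Thus $\|A\|\le q$.

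The vector $z=D^{1/2}J(v-v')$ has norm at most $K\sqrt{n\ell}$, and $v-v'=D^{1/2}z$ on $R$. Consequently $z=Az$ on $R$, except on its two end blocks. Since $A$ couples only equal or adjacent blocks, each removal of one block from both ends reduces the norm of $z$ on the remaining blocks by a factor $q$. For large $K_2$ this proves the first claim.

If $P=0$, apply that claim with $v'=0$. Then $|h_i|\le K/n<\theta$ on $B_s$, so $v_i=0$ there. ∎

**Lemma 5.** *Let two templates, on possibly different intervals, tie all blocks within distance $\ell$ of $s$ to the same phase. Cut both at bond $s$ and exchange their right parts. Then the sum of the two ground energies changes by at most $1/n$. Also, if a template on an interval or on the ring ties these blocks to $0$, all its minimizers vanish on $B_s$.*

*Proof.* By Lemma 3(iii), the constraints on a minimizer are inactive within distance $\ell/2$ of $s$. The fixed-point equations therefore hold there, and Lemma 4 applies. This gives the last assertion.

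Now exchange the right parts of minimizers $v,v'$ of the two templates. The total energy changes by $\sum_{i\in B_s,\,j\in B_{s+1}}J_{ij}(v_i-v_i')(v_j-v_j')$, which is at most $K/n^2$ in modulus. This proves one inequality. Starting from the exchanged templates proves the other. ∎

We can now follow the energy of a bump as one of its edges moves. A *right wall* of pattern $\mu$ at $y$ ties the blocks $s\le y$ to $P^\mu$, leaves the blocks $y<s<y+T$ free, and ties the blocks $s\ge y+T$ to $0$. Left walls are the mirror images. The symmetry of $u$ makes the law of the chain invariant under reflection, so it is enough to discuss right walls.

On the interval $[y-3\ell,y+3\ell]$, let $Z_y$ be the ground energy with the wall at $y+1$ minus that with the wall at $y$. The law of $Z_y$ depends neither on $y$ nor on $\mu$. Suppose that a template on a larger interval, with regular patterns, agrees on $[y-3\ell,y+3\ell]$ with the wall at $y$. Applying Lemma 5 at $y-2\ell$ and at $y+2\ell$ gives

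$$G(\text{wall at }y+1)-G(\text{wall at }y)=Z_y+O(1/n).\tag{13}$$

On intervals of at most $n$ blocks, all energies are bounded by a power of $n$ whatever the patterns are. Irregular patterns therefore contribute $o(1)$ to the moments below.

**Lemma 6.** *There is a deterministic threshold $\theta_n\in[\theta_*-\beta,\theta_*+\beta]$ at which $\mathbb EZ_y=0$.*

*Proof.* Put $k=\ell^2$, and let $W(y)$ be the ground energy on $[-3\ell,k+3\ell]$ with the wall at $y$. By (13), $\mathbb E[W(k)-W(0)]=k\,\mathbb EZ_0+o(1)$. For regular patterns, Lemma 5 shows that a minimizer for $W(0)$ vanishes on all but $O(\ell)$ blocks. So $|W(0)|\le Kn\ell$.

On a bond tied to $P^\mu$ we have $\partial H_s/\partial\theta\ge av_*/2$. Combine this with Lemma 2(i) at $\theta_*$. At $\theta_*+\beta$ we get $W(k)\ge c\beta nk-Kn\ell$. At $\theta_*-\beta$ the reference configuration gives $W(k)\le-c\beta nk+Kn\ell$. Hence $\mathbb EZ_0$, which is continuous in $\theta$, changes sign. ∎

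From now on, energies are evaluated at $\theta=\theta_n$. Define the walk $U$, up to a constant, by $U(y+1)-U(y)=Z_y$. Let $\Gamma^\nu(t,t')$ be the ground energy on $[t,t']$ with block $t$ clamped to $P^\nu$, block $t'$ clamped to $0$, and the other blocks free.

Take an interval $Y=[y_0,y_0+20\ell]$ of wall positions, with centre $y_1=y_0+10\ell$. Its *rim* consists of its points within distance $T$ of either end. We call $Y$ a *trap* for pattern $\mu$ if

$$U(y)\ge U(y_1)+2\sqrt n\quad\text{for all }y\text{ in the rim},\tag{14}$$

$$\Gamma^\nu(t,t')\ge\Gamma^\mu(t,t')-\beta n\quad\text{for all }\nu\text{ and all }t<t'\le t+T\text{ within distance }3\ell\text{ of }Y.\tag{15}$$

The first condition keeps the wall in place. The second prevents another pattern from appearing at the edge of the bump. Both depend only on the patterns within distance $3\ell$ of $Y$.

**Lemma 7.** *There is $c_1=c_1(T)>0$ such that, for large $n$, $Y$ is a trap for $\mu$ with probability at least $c_1$.*

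*Proof.* We use a change of measure, as in Chatterjee's lower bounds on fluctuations [18]. Let $b$ be a large constant. Raise the mean of $\eta_i^\mu$ by $b/\sqrt{n\ell}$ on the blocks $[y_0+4\ell,y_0+6\ell]$, and lower it by the same amount on $[y_1+4\ell,y_1+6\ell]$. The density of this product law $\tilde{\mathbb P}$ has second moment at most $e^{Kb^2}$. So every event $\mathcal A$ satisfies

$$\tilde{\mathbb P}(\mathcal A)^2\le e^{Kb^2}\,\mathbb P(\mathcal A).\tag{16}$$

In particular, irregular patterns remain exponentially unlikely. The same is true for all intermediate shifts of the means.

*Fluctuations.* We claim that under any of these laws, for large $n$, each template on at most $n$ blocks satisfies

$$\operatorname{Var}G\le Kn|I|,\qquad\mathbb E(\mathbb EG-G)_+^4\le K(n|I|)^2.\tag{17}$$

The Efron–Stein inequality [19, Theorem 3.1] states that a function $X$ of independent variables has $\operatorname{Var}X\le\sum_i\mathbb E(X-X^{(i)})_+^2$, where $X^{(i)}$ is obtained by resampling the $i$th variable. We resample the whole vector $\xi_i$ to $\xi_i'$. Take a minimizer, and reset $v_i$ to its value in the new reference configuration. The result obeys the new template, so

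$$G^{(i)}-G\le K\big(1+|\xi_i\cdot\bar m_i|+|\xi_i'\cdot\bar m_i|\big).$$

Here $\bar m_i$ includes only the windows counted in $G$. For regular patterns $|\bar m_i|\le K$, and the Jensen bound used for (11) gives $\sum_i(\xi_i\cdot\bar m_i)^2\le Kn|I|$. Averaging over $\xi_i'$ gives $\mathbb E'(\xi_i'\cdot\bar m_i)^2\le K$. Thus $\sum_i\mathbb E'(G^{(i)}-G)_+^2\le Kn|I|$, and the variance bound follows with $X=-G$.

For the second bound put $X=(\mathbb EG-G)_+$, and note that $(X^2-(X^{(i)})^2)_+\le2X(G^{(i)}-G)_+$. Efron–Stein then gives $\operatorname{Var}(X^2)\le K(n|I|)^2$. This proves (17).

Under $\mathbb P$, all the $\Gamma^\nu(t,t')$ have the same law. Use the fourth moment for the lower tail of each of them, and the variance for the upper tail of $\Gamma^\mu$. It follows that (15) fails with probability $O(\ell(p/n^2+1/n))=o(1)$.

*Shift of the mean.* Take a block that lies, with its two neighbours, in a stretch tied to $P^\mu$. Let $v$ be a minimizer for regular patterns. For a unit $i$ of this block with $\eta_i^\mu=0$, change that bit to $1$ and set $v_i=v_*$. This obeys the new template. The new field on the unit is $h_i'=h_i+\lambda(\lambda^{1/2}+\lambda^{-1/2})\bar m_i^\mu$, and the new ground energy $G^{[i]}$ satisfies

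$$G^{[i]}-G\le\Phi(v_*)+\theta v_*-v_*h_i'+v_ih_i.$$

The block contains at least $n/2$ such units. By (11), in root mean square over them, $h_i'=\kappa v_*+O(\delta)$, $v_i=O(\delta)$ and $h_i=O(1)$. Also $\Phi(v_*)+\theta v_*=\kappa v_*^2/2+O(\beta)$. Hence

$$\sum_{i\in B_s:\ \eta_i^\mu=0}(G^{[i]}-G)\le-\kappa v_*^2n/4+K\delta n\le-cn.$$

If the bits of a set of units have a common mean $a'$, then

$$\frac{d\,\mathbb EG}{da'}=\frac1{1-a'}\sum_i\mathbb E\big[\mathbf 1\{\eta_i^\mu=0\}(G^{[i]}-G)\big],$$

where the sum runs over that set. So raising the means on a stretch tied to $P^\mu$, as above, lowers $\mathbb EG$ by at least $cb\sqrt{n\ell}$. Lowering the means raises $\mathbb EG$ by at least as much.

*The valley.* Let $y$ be in the left rim, and let $W$ denote wall ground energies on $[y_0-3\ell,y_1+3\ell]$. This interval contains the raised stretch and misses the lowered one. For regular patterns, (13) gives $U(y)-U(y_1)=W(y)-W(y_1)+o(1)$.

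In $W(y_1)$ the raised stretch is tied to $P^\mu$. In $W(y)$, by Lemma 5, it can be clamped to $0$ without changing the value, and then its bits play no role. Since $U(y)-U(y_1)$ has mean zero under $\mathbb P$, we obtain

$$\tilde{\mathbb E}[U(y)-U(y_1)]\ge cb\sqrt{n\ell}.$$

For the right rim, the same argument on $[y_1-3\ell,y_1+13\ell]$ uses the lowered stretch. By (17), each of these differences has variance at most $Kn\ell$. Chebyshev's inequality shows that (14) fails under $\tilde{\mathbb P}$ with probability at most $KT/b^2$, which is below $1/2$ for large $b$. By (16), condition (14) has $\mathbb P$-probability at least $e^{-Kb^2}/4$. ∎

We now place traps in the arcs. On each side of the centre of an arc, mark an *inner zone*, at distances between $(f-\rho/2)S/2$ and $(f-\rho/4)S/2$. Mark also an *outer zone*, at distances between $(f+\rho/4)S/2$ and $(f+\rho/2)S/2$. Call $\mu$ *available* in the arc if each of the four zones contains a trap for $\mu$ of the appropriate orientation.

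For large $K_1$, a zone contains at least $c\rho S/\ell$ disjoint intervals of $27\ell$ blocks. These give independent trials, so

$$\mathbb P(\mu\text{ is not available in a given arc})\le4(1-c_1)^{c\rho S/\ell}.$$

In case (a), a large $K_1$ makes this at most $N^{-2}$. Since $Mp\le N$, all patterns are available in all arcs with probability tending to one.

In case (b), a large $K_1$ makes it at most $\rho^3/2$. By Markov's inequality, an arc lacks more than $\rho p$ patterns with probability at most $\rho^2/2$. The arcs are independent and $M\to\infty$. So, with probability tending to one, at most $\rho^2M$ arcs are of this kind, and we leave those silent.

Fix a realization with these properties that is regular on the whole ring. The rest of the argument is deterministic. Choose an available pattern in each non-silent arc, together with a pair of traps for it, either in the two inner zones or in the two outer zones.

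A choice of one wall position in each trap defines a template on the ring. It ties the blocks between the two walls of an arc to the chosen pattern, leaves each wall's $T-1$ blocks free, and ties all other blocks to $0$. Let $\mathcal D$ be the compact set of configurations that obey at least one of these templates. Let $E_0$ be the minimum of $E$ on $\mathcal D$, with no constraint on the mean rate.

By Lemma 5, the minimizers of each template vanish on the first block of every arc. The ground energy is therefore a sum of separate ground energies, one for each arc, and (13) applies to each wall. For the same reason, minimizers chosen separately in each arc combine into a minimizer on $\mathcal D$.

**Lemma 8.** *If $v\in\mathcal D$ and $E(v)\le E_0+\sqrt n$, then $v$ obeys one of the templates with $\delta/2$ in place of $\delta$. In particular, $v$ is an interior point of $\mathcal D$ relative to $[0,\varepsilon]^N$.*

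*Proof.* Take a template that $v$ obeys. If one of its walls were in a rim, then by (13) and (14), moving that wall to the centre of its trap would lower the ground energy by at least $2\sqrt n-o(1)$. This contradicts $E(v)\le E_0+\sqrt n$. So each wall can be moved by $T$ blocks without leaving its trap.

By Lemma 3(iii), the constraints hold with $\delta/2$ except within distance $T_1$ of the free blocks. It remains to treat the neighbourhood of each wall, say a right wall of pattern $\mu$ at $y$. By Lemma 3(i) there are $\delta_1$-good bonds

$$t_-\in[y-2T_1,\,y-T_1),\qquad t\in[y+5T_1,\,y+6T_1),\qquad t_+\in[y+11T_1,\,y+12T_1).$$

The phase of $t_-$ is $P^\mu$, and that of $t_+$ is $0$. There are three possibilities for $t$.

If its phase is $P^\mu$, Lemma 3(ii) applies between $t_-$ and $t$. The constraints of a wall at $t$ then hold with $\delta/2$.

If its phase is $0$, Lemma 3(ii) applies between $t$ and $t_+$. The constraints of a wall at $t-T$ then hold with $\delta/2$.

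Suppose finally that its phase is $P^\nu$ with $\nu\ne\mu$. Some bond between $t_-$ and $t$ is then not $\delta/2$-good. By Lemma 2, the bonds $t_-,\dots,t_+$ contribute at least

$$\gamma n+\Gamma^\nu(t+1,t_+)-Kn(\sqrt{\delta_1}+\beta T).$$

Reset the blocks $t_-+1,\dots,t$ to $P^\mu$, and the blocks $t+1,\dots,t_+$ to a minimizer for $\Gamma^\mu(t+1,t_+)$. The new configuration obeys the template with this wall at $t+1$, so it lies in $\mathcal D$. The same bonds now contribute at most $\Gamma^\mu(t+1,t_+)+Kn(\sqrt{\delta_1}+\beta T)$. By (15) the energy has fallen by at least $\gamma n/2$, which is impossible. ∎

*Completion of the proof of Theorem 2.* It remains to impose the mean rate. Since $\delta\ll\rho$, a minimizer in an arc has mean rate at most $\bar v-c\rho$ with the inner traps, and at least $\bar v+c\rho$ with the outer traps. At most a fraction $\rho^2$ of the arcs is silent. So the mean rate on the ring is below $\bar v$ if all traps are inner, and above $\bar v$ if all are outer. Switch the arcs from inner to outer one at a time. At some stage we obtain a set $\mathcal D$ with a minimizer $v^0$ such that

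$$\Big|\sum_iv_i^0-\bar vN\Big|\le KnS.$$

By Lemma 8, $\partial E/\partial v_i$ vanishes at $v^0$ whenever $0<v_i^0<\varepsilon$. At least $cN$ units satisfy $|v_i^0-v_*|\le\frac13\min(v_*,\varepsilon-v_*)$. Shift all their rates by the same amount, of order $S/L$, to make the mean exactly $\bar v$. By Lemma 8 the result is still in $\mathcal D$. Since $\Phi''$ is bounded on this range and $\|J\|\le K$, the energy rises by at most

$$KN(S/L)^2=KnS^2/L\le K\sqrt n\,S^2N^{-1/16}\le\sqrt n/2.$$

Here we used $n\le N^{5/8}$ and $S=O(\log^2N)$.

Let $v$ minimize $E$ among the configurations in $\mathcal D$ of mean rate $\bar v$. Then $E(v)\le E_0+\sqrt n/2$. By Lemma 8, $v$ is interior to $\mathcal D$, and so it is a stable state. Every configuration in $\mathcal D$ satisfies (8), and every boundary point of $\mathcal D$ has energy above $E_0+\sqrt n$. This proves (8) and the assertion about paths.

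To see that $v$ vanishes between the bumps, let $\theta'$ be its threshold. By (11), a block inside a bump contains a unit with $v_i=v_*+O(\delta)$ and $h_i=\kappa v_*+O(\delta)$. So $\theta'=h_i-\Phi'(v_i)=\theta_*+O(\delta)$. Lemma 4 then shows that $v=0$ on every block tied to $0$ that is farther than $T+\ell$ from all walls. For large $K_1$, this covers the silent arcs and everything outside the central fractions $f+\rho$.

For small $\rho$, different assignments give different states, because distinct phases are at distance at least $c$. In case (b) their number is at least $((1-\rho)p)^{(1-\rho)M}$. When $p\ge\sqrt n$, its logarithm is at least a constant times $M\log n$, which is of order $L=2N/C$. ∎

These results show that a homogeneous ring, with neither modules nor local inhibition, can combine its stored patterns independently in different places. The number of patterns that can be recalled at each place stays proportional to $C$, and the number of composite memories grows exponentially with $N/C$. There are only $(p+1)^L$ ways to label the blocks by phases, so the exponent in Theorem 2(b) is optimal up to a factor of order $\log C$.

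Saturation and disorder play different parts. Without saturation, inequality (4) forces any two parts of a stable localized state to interact strongly. With saturation, the interior of a bump is stable by itself, and only its edges can move. The fluctuations in the local number of active units of a pattern then hold the edges in place. They contribute an energy of order $\sqrt C$ per block, against a total of order $C$, so they do not appear in the $C\to\infty$ field equations of [1].

Theorem 2 is asymptotic, and we have not estimated $\alpha_0$ or $K_1$. It provides stable states and energy barriers, but it does not determine which partial cues lead to them. For saturating units, asymmetric random dilution and the two-dimensional sheet are not covered. On a sheet the edge of a bump is a curved line, and the disorder would also have to balance its tension.

---

[1] Y. Roudi and A. Treves, *Localized activity profiles and storage capacity of rate-based autoassociative networks*, arXiv:cond-mat/0505349.

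[2] Y. Roudi and A. Treves, *An associative network with spatially organized connectivity*, arXiv:cond-mat/0407128.

[3] A. J. Noest, Phys. Rev. Lett. **63**, 1739 (1989).

[4] D. O'Kane and A. Treves, J. Phys. A **25**, 5055 (1992).

[5] D. Dominguez et al., *Structured information in metric neural networks*, arXiv:nlin/0507066.

[6] C. R. Laing, W. C. Troy, B. Gutkin and G. B. Ermentrout, SIAM J. Appl. Math. **63**, 62 (2002).

[7] Y. Roudi and A. Treves, PLoS Comput. Biol. **4**, e1000012 (2008).

[8] R. Monasson and S. Rosay, Phys. Rev. E **89**, 032803 (2014).

[9] C. M. Newman, Neural Networks **1**, 223 (1988).

[10] A. Bovier, V. Gayrard and P. Picco, *Distribution of overlap profiles in the one-dimensional Kac–Hopfield model*, arXiv:cond-mat/9602024.

[11] M. Cassandro, E. Orlandi, P. Picco and M. E. Vares, *One-dimensional random field Kac's model: localization of the phases*, arXiv:math/0402174.

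[12] Y. Imry and S.-k. Ma, Phys. Rev. Lett. **35**, 1399 (1975).

[13] E. Presutti, *Scaling Limits in Statistical Mechanics and Microstructures in Continuum Mechanics* (Springer, 2009).

[14] J. J. Hopfield, Proc. Natl. Acad. Sci. USA **81**, 3088 (1984).

[15] R. H. R. Hahnloser, H. S. Seung and J.-J. Slotine, Neural Comput. **15**, 621 (2003).

[16] P. Sternberg and K. Zumbrun, Arch. Ration. Mech. Anal. **141**, 375 (1998).

[17] E. Friedgut, Combinatorica **28**, 503 (2008).

[18] S. Chatterjee, Ann. Probab. **47**, 2140 (2019).

[19] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013).
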